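# Global stabilization of continuous-time bilinear surrogate models is undecidable, even with one input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman-based control replaces a nonlinear plant by a bilinear surrogate and then designs a feedback for the surrogate. We show that no terminating algorithm can carry out the second step without loss, even if the surrogate is exact. In a fixed, very large dimension, global stabilizability of $\dot z=Az+u(B_0+\tilde Bz)$ is undecidable for rational matrices, one unconstrained input, and a stabilizable pair $(A,B_0)$. In fact, two extreme cases cannot be told apart. In the first, a bounded rational state feedback with a rational Lyapunov function achieves global exponential stability and tolerates sufficiently small proportional model errors. In the second, a fixed initial state diverges under every input. It follows that neither the degree of a certificate nor the required model accuracy has a computable bound. For Hurwitz $A$, the same construction shows that the optimal closed-loop $\mathcal L_2$-gain cannot be approximated within any constant factor.

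## 1 Introduction

The Koopman operator is attractive for data-driven control because it turns a control-affine system into a bilinear one. A design based on it has two stages: learning a finite-dimensional surrogate with an error bound, and computing a controller for that surrogate. Strässer et al. obtain closed-loop guarantees in this way through linear matrix inequalities [2] and sum-of-squares (SOS) optimization [1, 3]. In continuous time, their SOS programs [1, Thms. 3 and 7] search for a polynomial feedback that stabilizes the surrogate globally and bounds its $\mathcal L_2$-gain.

These conditions are sufficient, and they use a Lyapunov function that is quadratic in the lifted state. Hanna et al. [4] show that this is restrictive: for homogeneous single-input bilinear systems, a quadratic control Lyapunov function exists only if a constant input is stabilizing. One may hope to close the gap with richer dictionaries, higher degrees, or rational controllers, the last of which is suggested in [1]. Behind this hope is a basic question about the whole approach. Is a bilinear model simple enough that an algorithm can always find a stabilizing controller or establish that there is none?

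To our knowledge, published complexity results do not answer this question. Sontag [5] proved that controllability of bilinear systems is NP-hard; see also the survey [6]. Undecidability results are known for the stabilization of discrete-time switched systems [7] and for semigroups of matrix exponentials [8]. Recently, stability was shown to be undecidable for polynomial vector fields [9, 10], as was uniform stability of continuous-time linear systems under arbitrary switching [11]. In our setting, however, the drift is linear and the designer chooses one unconstrained real signal, which cannot be confined to a finite alphabet. Moreover, a favorable open-loop input is not enough, since a single continuous feedback has to work from all initial states.

In this paper, we answer the question in the negative. From a Diophantine equation, we construct a single-input bilinear system with stabilizable linearization. If the equation has no solution, one fixed state diverges under every input. If it has a solution, there is a static rational feedback with an algebraic certificate of global stability and performance. Every notion of stabilizability between these extremes is therefore undecidable. As a second contribution, we prove that the optimal $\mathcal L_2$-gain is not approximable, even for open-loop stable systems.

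Several ingredients are classical. We use Richardson's trigonometric encoding of integers [13], bilinear realizations of Volterra kernels [14], Goh's transformation along the input flow [15], vibrational control [16], damping feedback [17], and averaging [18, Ch. 10]. The two steps specific to this paper are a kernel that lets one input specify an entire integer vector, and a model whose own state provides the clock for the required oscillation.

Section 2 formulates the design problem, and Section 3 constructs the model. Sections 4 and 5 treat stability and performance, respectively, and Section 6 concludes. The longer proofs are in the appendices.

**Notation.** We write $[a:b]=[a,b]\cap\mathbb Z$, use $\otimes$ for the Kronecker product, and identify $\mathbb C$ with $\mathbb R^2$. The Euclidean norm is $\|\cdot\|$, and $\langle z\rangle=(1+\|z\|^2)^{1/2}$. The derivative of $V$ along a vector field $f$ is $L_fV=\nabla V^\top f$.

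## 2 Problem setting

We study the single-input surrogate

$$
\dot z=Az+u\,g(z)+B_ww+r,\qquad g(z)=B_0+\tilde Bz,\qquad y=Cz, \tag{1}
$$

with state $z\in\mathbb R^N$, locally integrable input $u(t)\in\mathbb R$, disturbance $w$, and performance output $y$. As in [1], the residual obeys

$$
\|r\|\le c_x\|z\|+c_u|u|. \tag{2}
$$

We take $r=0$ unless robustness is mentioned, and $w=0$ in statements about stability. A controller has $\mathcal L_2$-gain at most $\gamma$ if the solutions from $z(0)=0$ exist for all times and satisfy $\int_0^t\|y\|^2\le\gamma^2\int_0^t\|w\|^2$ for all $t$ and $w$.

The case $r=0$ does occur in the framework of [1]. If the plant is bilinear and the dictionary is $\widehat\Phi(x)=x$, the regression recovers the plant from noise-free derivative data once the sampled states in each experiment affinely span $\mathbb R^N$. The obstructions below are thus unrelated to learning errors.

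Our positive instances will have the following strong property.

**Definition 1.** A *rational certificate* of degree $j$ with gain $\gamma$ consists of functions $V=P/\langle z\rangle^{2j}$ and $\mu=Q/\langle z\rangle^{2j}$, with polynomials of degrees $\deg P\le2j+2$ and $\deg Q\le2j$, such that for some $\rho,b>0$ and all $z,w$,

$$
\begin{gathered}
\rho\|z\|^2\le V(z)\le b\|z\|^2,\qquad \|\nabla V(z)\|\le b\|z\|,\qquad |\mu(z)|\le b\|z\|,\\
\nabla V(z)^\top\big(Az+\mu(z)g(z)+B_ww\big)\le-\rho\|z\|^2-\|Cz\|^2+\gamma^2\|w\|^2 .
\end{gathered}\tag{3}
$$

**Lemma 2.** *Suppose that (1) has a rational certificate with gain $\gamma$.*

1. *The bounded feedback $\mu$ achieves global exponential stability and gain at most $\gamma$ for all residuals (2) with sufficiently small $c_x,c_u>0$.*
2. *A polynomial feedback achieves the same for small $c_x>0$ and $c_u=0$.*
3. *The sample-and-hold implementation of $\mu$ is globally exponentially stabilizing for all sufficiently small sampling periods.*

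*Proof.* See Appendix A. ∎

Our source of undecidability is the Davis–Putnam–Robinson–Matiyasevich theorem [12]. It provides a polynomial $p\in\mathbb Z[a,n_1,\dots,n_\nu]$ such that

$$
\mathcal H=\{a\in\mathbb N\mid p(a,n)=0\text{ for some }n\in\mathbb Z^\nu\}
$$

is the halting set. We fix $p$ throughout. For $a\in\mathcal H$, let $H_a$ be the smallest norm of a solution $n$.

## 3 A bilinear model for a Diophantine equation

We first encode the equation in the sign of a function of several real variables (Section 3.1). We then realize this function as a Volterra kernel (Section 3.2) and determine what control can achieve (Section 3.3).

### 3.1 The kernel

Let $e(s)\in\mathbb R^q$ list the nonzero functions $s^j\cos(ls)$ and $s^j\sin(ls)$ with $j,l\in[0:\bar q]$. Then $e(s)=\exp(sG)e(0)$ for an integer matrix $G$ and an integer vector $e(0)$. A *kernel* with coefficient vector $c\in\mathbb R^{q^k}$ is the function

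$$
F(s_0,\dots,s_k)=c^\top\big(e(s_0-s_1)\otimes\cdots\otimes e(s_0-s_k)\big). \tag{4}
$$

**Lemma 3.** *There are integers $\bar q\ge k$, a kernel $\tilde F$, and kernels $F_a$ with integer coefficient vectors $c_a$ computable from $a$, such that $F_a(0)=0$ and the following hold.*

1. *If $a\notin\mathcal H$, then $F_a\ge0$.*
2. *If $a\in\mathcal H$, there are distinct points $s_0=0,s_1,\dots,s_k\in2\pi\mathbb Z$ such that $F_a(s_{\tau(0)},\dots,s_{\tau(k)})=0$ for every map $\tau:[0:k]\to[0:k]$ other than the identity. They can be chosen with $F_a(s_0,\dots,s_k)$ below any prescribed number.*
3. *If $a\in\mathcal H$ and $H_a\ge\sqrt\nu$, then $F_a+H_a^{-2}\tilde F\ge0$.*

*Proof.* See Appendix B. ∎

The second property is what makes one input sufficient. If the integral of $u$ switches rapidly among $s_0,\dots,s_k$, the system averages $F_a$ over all tuples of these points. Only one tuple contributes, and its contribution is negative.

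### 3.2 State-space realization

The state consists of $y,h,\eta\in\mathbb C$ and $\xi_j\in(\mathbb C^q)^{\otimes j}$, $j\in[1:k]$. Let $G_j$ be the Kronecker sum of $j$ copies of $G$, so that $\exp(sG_j)=\exp(sG)^{\otimes j}$. With $\xi_0=y$, a disturbance $w\in\mathbb C$, and a real parameter $\alpha$, we define

$$
\begin{aligned}
\dot y&=(\alpha+\mathrm i)y+c_a^\top\xi_k+\operatorname{Im}\eta+w,\\
\dot\xi_j&=(-1+\mathrm i)\xi_j+\xi_{j-1}\otimes e(0)+u\,G_j\xi_j,\\
\dot h&=(-1+\mathrm i)h+y,\\
\dot\eta&=-\eta+\mathrm iu(1+\eta).
\end{aligned}\tag{5}
$$

We call this system $\Sigma(a,\alpha)$. It has the form (1) with output $y$. The dimension $N$ and the integer matrices $B_0,\tilde B,B_w,C$ are independent of $a$ and $\alpha$, and $A$ is rational if $\alpha$ is.

The oscillator $y$ is the mode to be controlled, and the chain $\xi_1,\dots,\xi_k$ realizes the kernel. The state $\eta$ is an actuator of limited strength, which provides local stabilizability. The phase of $h$ will serve as a clock.

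**Lemma 4.** *For every $a$ and $\alpha$, the pair $(A,B_0)$ is stabilizable, and all eigenvalues of $A$ other than $\alpha\pm\mathrm i$ have real part $-1$. For $u=0$ and $z(0)=0$, the output satisfies $\dot y=(\alpha+\mathrm i)y+w$.*

*Proof.* The subspace on which every $\xi_j$ is a complex multiple of $e(0)^{\otimes j}$ is $A$-invariant and contains the ranges of $B_0$ and $B_w$. On the quotient, $A$ is block triangular with eigenvalues $-1\pm\mathrm i$. On the subspace, $c_a^\top\xi_k=0$ because $F_a(0)=0$. There, the linearization consists of the controllable subsystem $(y,\operatorname{Im}\eta)$ and a cascade whose eigenvalues have real part $-1$. ∎

### 3.3 The two cases

A nonnegative kernel makes the chain useless for every input.

**Proposition 5.** *Replace $c_a$ in (5) by the coefficient vector of any kernel $F\ge0$, and let $u$ be locally integrable.*

1. *If $\alpha>0$, $w=0$, $y(0)=1+1/\alpha$, and all other states start at zero, then $|y(t)|\ge\exp(\alpha t)$.*
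2. *If $\alpha<0$, $z(0)=0$, and $w(t)=w_0\exp(\mathrm it)$ with $w_0>1$, then $|y(t)|\ge(w_0-1)(1-\exp(\alpha t))/|\alpha|$.*

*Both statements remain true if $B_0$ is replaced by $0$.*

*Proof.* We have $\frac{d}{dt}(1+\eta)=(-1+\mathrm iu)(1+\eta)+1$, so $|1+\eta|\le1$ and $|\operatorname{Im}\eta|\le1$. If $B_0$ is replaced by $0$, then $\eta\equiv0$.

Set $s(t)=\int_0^tu$ and $Z(t)=\operatorname{Re}(\exp(-\mathrm it)y(t))$, and put $w_0=0$ in the first case. Solving the equations for $\xi_1,\dots,\xi_k$ in turn gives

$$
\dot Z(t)=\alpha Z(t)+\!\!\int\limits_{0\le t_1\le\dots\le t_k\le t}\!\!\exp(t_1-t)\,F\big(s(t),s(t_1),\dots,s(t_k)\big)Z(t_1)\,dt_1\cdots dt_k+\cos t\,\operatorname{Im}\eta+w_0 .
$$

Let $\dot Z_0=\alpha Z_0+w_0-1$ with $Z_0(0)=Z(0)$. In both cases, $Z_0$ is nonnegative and at least the asserted bound. The difference $Z-Z_0$ starts at zero and solves a linear Volterra equation with nonnegative kernel and nonnegative forcing. After multiplication by $\exp(-\alpha t)$, Picard iteration shows that $Z-Z_0\ge0$. ∎

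The opposite case is our main technical result.

**Theorem 6.** *There are rational constants $\sigma,\gamma_0>0$ such that $\Sigma(a,\alpha)$ has a rational certificate with gain $\gamma_0$ for every $a\in\mathcal H$ and every $\alpha\in[-\sigma,\sigma]$.*

*Proof.* See Appendix C. ∎

The controller in Theorem 6 depends on a solution of the Diophantine equation, whereas $\sigma$ and $\gamma_0$ do not. It is a static state feedback, although it produces rapid oscillations away from the origin.

## 4 Undecidability of stability guarantees

We now set $\alpha=\sigma$ and denote by $z^*$ the initial state in Proposition 5(1). This state does not depend on $a$.

**Theorem 7.** *Consider the systems (1) of the fixed dimension $N$ with rational matrices and stabilizable $(A,B_0)$. Any property that follows from the existence of a rational certificate, and that implies the existence of a bounded trajectory from $z^*$, is undecidable. This applies to:*

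- *global asymptotic or exponential stabilizability by polynomial, rational, smooth, or continuous state feedback;*
- *global exponential stabilizability by sample-and-hold feedback for some sampling period;*
- *robust global exponential stabilizability by smooth feedback for some $c_x,c_u>0$;*
- *asymptotic stabilizability by smooth feedback with the ball $\{\|z\|\le\|z^*\|\}$ in the region of attraction;*
- *asymptotic controllability of all states to the origin by open-loop inputs.*

*For homogeneous systems $\dot z=Az+u\tilde Bz$ of dimension $N$ with rational matrices, local and global asymptotic stabilizability by bounded feedback that is continuous away from the origin are undecidable as well.*

*Proof.* By Lemma 4, $\Sigma(a,\sigma)$ belongs to the stated class. If $a\in\mathcal H$, it has a rational certificate by Theorem 6. If $a\notin\mathcal H$, every trajectory from $z^*$ diverges by Lemma 3 and Proposition 5. An algorithm for the property would therefore decide $\mathcal H$. The listed properties qualify by Lemma 2.

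For the homogeneous statement, replace $B_0$ by $0$ in $\Sigma(a,\sigma)$. If $a\notin\mathcal H$, every nonzero multiple of $z^*$ diverges under every input. If $a\in\mathcal H$, take a certificate for the original system and set

$$
V_\infty(z)=\lim_{t\to\infty}t^{-2}V(tz),\qquad \mu_\infty(z)=\lim_{t\to\infty}\mu(tz),\qquad z\ne0 .
$$

The degree bounds in Definition 1 ensure that these limits exist, that the gradients converge as well, and that $\mu_\infty$ is bounded and smooth away from $0$. Passing to the limit in (3) gives $\rho\|z\|^2\le V_\infty\le b\|z\|^2$ and $\nabla V_\infty^\top(Az+\mu_\infty\tilde Bz)\le-\rho\|z\|^2$. Hence $\mu_\infty$ is globally exponentially stabilizing. ∎

Theorem 7 applies to any design procedure, whatever dictionaries and optimization problems it uses internally. If the procedure always terminates and never wrongly reports a region of attraction containing $z^*$, it must fail on some exactly known plant that has a rational certificate.

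In practice, an infeasible program is often met by raising the degree or collecting more data. The next result shows that neither remedy comes with a computable stopping rule.

**Corollary 8.** *For $a\in\mathcal H$, let $j(a)$ be the least degree of a rational certificate for $\Sigma(a,\sigma)$ with gain $\gamma_0$. Let $c^*(a)>0$ be the supremum of all $c_x$ for which some controller keeps the trajectory from $z^*$ bounded under every residual with $\|r\|\le c_x\|z\|$. Then neither $j(a)$ nor $1/c^*(a)$ is bounded on $\mathcal H$ by a computable function $\mathbb N\to\mathbb N$.*

*Proof.* For fixed $j$, the existence of a certificate is a first-order statement over the reals with rational coefficients. It is decidable by Tarski's theorem [19]. A computable bound on $j(a)$ would thus decide $\mathcal H$.

Next, let $\tilde c$ be the coefficient vector of $\tilde F$, and suppose that $H_a\ge\sqrt\nu$. The linear residual that adds $H_a^{-2}\tilde c^\top\xi_k$ to $\dot y$ makes the kernel nonnegative by Lemma 3(3). Proposition 5 then gives $c^*(a)\le\|\tilde c\|/H_a^2$. A computable bound on $1/c^*(a)$ would bound $H_a$, and a finite search would decide $\mathcal H$. ∎

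Testing the degrees in turn finds a certificate whenever one exists. The existence of a rational certificate with a given rational gain is therefore equivalent to the halting problem. Regarding data, the learning error in [1, Prop. 1] is bounded by a multiple of $1/\sqrt{\delta d}$ for data length $d$ and tolerance $\delta$. Corollary 8 shows that the level to which this bound must be reduced cannot be bounded from below in a computable way.

## 5 Undecidability of performance guarantees

If $A$ is Hurwitz, stabilization is trivial and only the performance objective remains. Fix any class of controllers that contains all polynomial state feedbacks or all bounded rational state feedbacks. Let $\gamma^*$ be the infimum of the closed-loop $\mathcal L_2$-gain over its globally exponentially stabilizing members.

**Theorem 9.** *Fix $K\ge1$. Consider the systems (1) of dimension $N$ with rational matrices, Hurwitz $A$, and $w,y\in\mathbb R^2$. No algorithm returns for each such system a rational number $\hat\gamma$ with*

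$$
\gamma^*/K\le\hat\gamma\le K\gamma^* .
$$

*It is also undecidable whether $\gamma^*$ is smaller than the open-loop gain.*

*Proof.* Choose a rational $\alpha\in[-\sigma,0)$ with $1/|\alpha|>K^2\gamma_0$. By Lemma 4, the matrix $A$ of $\Sigma(a,\alpha)$ is Hurwitz, and $u=0$ has gain $1/|\alpha|$.

If $a\in\mathcal H$, then $\gamma^*\le\gamma_0$ by Theorem 6 and Lemma 2. If $a\notin\mathcal H$, we apply Proposition 5(2) and let first the horizon and then $w_0$ tend to infinity. Every controller then has gain at least $1/|\alpha|$, so $\gamma^*=1/|\alpha|$. Consequently, $\hat\gamma\le K\gamma_0$ holds exactly when $a\in\mathcal H$, and so does $\gamma^*<1/|\alpha|$. ∎

Thus, any algorithmic bound on the achievable gain must miss the optimum by an arbitrarily large factor on some single-input surrogates of this one dimension.

## 6 Conclusion

We proved that global stabilization and near-optimal $\mathcal L_2$-gain design are undecidable for continuous-time bilinear systems with one input and stabilizable linearization. A bilinear representation alone therefore does not allow a complete design algorithm. Some conservatism in terminating methods such as those of [1–3] is unavoidable unless the class of surrogates is restricted.

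The dimension $N$ is very large, and we did not try to reduce it. Our instances are also highly structured. The results do not settle small dimensions, generic matrices, or the robust problem with prescribed positive values of $c_x$ and $c_u$.

## Appendix A: Proof of Lemma 2

Under $u=\mu(z)$, the residual adds at most $b(c_x+bc_u)\|z\|^2$ to $\dot V$. If $b(c_x+bc_u)\le\rho/2$, then (3) gives exponential decay of $V$ for $w=0$, and integration gives the gain bound.

The feedback $u=-(b^2/\rho)\langle z\rangle^{2j+2}L_gV$ is polynomial and satisfies

$$
(u-\mu)L_gV\le-\frac{b^2}{\rho}(L_gV)^2+|\mu|\,|L_gV|\le\frac\rho4\|z\|^2 .
$$

The same argument therefore applies if $c_u=0$ and $bc_x\le\rho/2$.

Finally, $\mu$ is a polynomial in the unit vector $(1,z)/\langle z\rangle$. It is thus bounded, and $|\mu(z)-\mu(z')|\,\|g(z)\|\le C'\|z-z'\|$ for a constant $C'$. On a sampling interval starting at $t_0$, Grönwall's inequality gives $\|z(t)-z(t_0)\|=O(\Delta t)\|z(t)\|$ for small $\Delta t$. Holding the input then acts as a residual with $c_x=O(\Delta t)$. ∎

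## Appendix B: Proof of Lemma 3

Let $k=\nu+3$ and $\bar s=(0,1,4,\dots,k^2)$. For $s\in\mathbb R^{k+1}$ and a map $\tau$, write $s_\tau=(s_{\tau(0)},\dots,s_{\tau(k)})$. Define

$$
X_j(s)=s_j-s_0-j^2(s_1-s_0),\qquad j\in[2:k].
$$

The common kernel of these linear forms is spanned by $\bar s$ and $(1,\dots,1)$.

An affine map that permutes the entries of $\bar s$ is the identity or a reflection. A reflection is impossible because the first and last gaps differ. Hence, for each permutation $\tau\ne\mathrm{id}$, some $X_j(\bar s_\tau)$ is nonzero. Avoiding finitely many proper affine subspaces, we find integers $l_j$ such that

$$
\Lambda=X_k+\sum_{j=2}^{k-1}l_jX_j
$$

is nonzero at all these points $\bar s_\tau$. With the second product running over permutations, set

$$
\Theta(s)=\prod_{j<l}(s_j-s_l)^2\prod_{\tau\ne\mathrm{id}}\Lambda(s_\tau)^2 .
$$

This homogeneous polynomial is nonnegative, and $\Theta(\bar s)>0=\Theta(0)$.

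Let $D\ge1$ bound the degree of $p$ in $n$. Put $p_a(X,t)=t^Dp(a,X/t)$ and $X=(X_2,\dots,X_{k-2})$. We can compute an integer $C_a$ such that $\|\nabla p_a(X',t')\|\le C_a\langle X\rangle^D$ whenever $\|X'-X\|_\infty\le\pi$ and $t'\in[5,7]$. Define

$$
R_a=p_a(X,X_{k-1})^2+5C_a^2\langle X\rangle^{2D}\sum_{j=2}^{k-1}(1-\cos X_j)+4(X_{k-1}-6)^2-1,
$$

and set $F_a=\Theta R_a$ and $\tilde F=\Theta\|X\|^2$. These functions depend only on the differences $s_0-s_j$. The addition formula for the cosine puts them in the form (4), with computable integer coefficients and with $\bar q\ge k$ independent of $a$. Clearly, $F_a(0)=0$.

*Statements 1 and 3.* Suppose that $R_a(s)<0$. Then $|X_{k-1}-6|<1/2$. Let $X^0\in(2\pi\mathbb Z)^\nu$ be nearest to $X$, and let $\Delta$ be the distance from $(X,X_{k-1})$ to $(X^0,2\pi)$. Since $1-\cos t\ge t^2/5$ on $[-\pi,\pi]$,

$$
p_a(X^0,2\pi)^2\le2p_a(X,X_{k-1})^2+2C_a^2\langle X\rangle^{2D}\Delta^2\le2(R_a+1)<2 .
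$$

The number $p_a(X^0,2\pi)$ is an integer multiple of $(2\pi)^D$, so it vanishes. Thus $X^0/(2\pi)$ solves the Diophantine equation, which proves statement 1. If $H_a\ge\sqrt\nu$, we also obtain $\|X\|\ge2\pi H_a-\pi\sqrt\nu\ge H_a$. Together with $R_a\ge-1$, this proves statement 3.

*Statement 2.* Index a solution as $(n_2,\dots,n_{k-2})$. Set $n_0=n_1=0$, $n_{k-1}=1$, and $n_k=-\sum_{j=2}^{k-1}l_jn_j$. For a large integer $M$, take

$$
s_j=2\pi(Mj^2+n_j).
$$

These points are distinct, and $X_j(s)=2\pi n_j$. Hence $\Lambda(s)=0$ and $R_a(s)=4(2\pi-6)^2-1<-1/2$. Since $\Theta(\bar s)>0$, we have $F_a(s)\to-\infty$ as $M\to\infty$.

If $\tau$ is not injective, the first product in $\Theta(s_\tau)$ vanishes. If $\tau\ne\mathrm{id}$ is a permutation, the factor indexed by $\tau^{-1}$ in the second product equals $\Lambda(s)^2=0$. ∎

## Appendix C: Proof of Theorem 6

We first analyze a reference system that is independent of $a$ and has an additional parameter $\lambda\in[0,1]$. We then show that averaging (5) reproduces this system, and realize the averaging by static feedback. A constant is called *universal* if it is independent of $a$ and $\alpha$.

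### Step 1: A reference system

Write the $N$ real coordinates as $y,h,\eta,\zeta_1,\dots,\zeta_k\in\mathbb C$ and a remaining complex vector $\xi^\circ$. With $\zeta_0=y$, let $f^\lambda_{\rm ref}$ be the linear vector field

$$
\begin{gathered}
\dot y=(\alpha+\mathrm i)y-4\sigma\zeta_k+\operatorname{Im}\eta,\qquad
\dot\zeta_j=(-1+\mathrm i)\zeta_j+\lambda\zeta_{j-1},\\
\dot h=(-1+\mathrm i)h+y,\qquad\dot\eta=-\eta,\qquad\dot\xi^\circ=(-1+\mathrm i)\xi^\circ .
\end{gathered}
$$

As in (5), the term $uB_0$ adds $\mathrm iu$ to $\dot\eta$. Introduce

$$
\hat y=y+\frac{\operatorname{Im}\eta}{1+\mathrm i},\qquad E=(\eta,\zeta_1-y,\dots,\zeta_k-y,\xi^\circ),
$$

and the norm $|z|^2=|\hat y|^2+\|E\|^2+|h-y|^2$. Note that $|y|\le2|z|$.

**Claim.** *There are universal constants $\sigma\in\mathbb Q_{>0}$ and $\kappa,\beta,R_0>0$, and universal positive definite quadratic forms $V_1,V_2$, with the following properties. Let*

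$$
\mathcal C=\{z\mid |y-h|\le|h|/4,\ |z|\le R_0|h|\}.
$$

*For all $|\alpha|\le\sigma$ and $\lambda\in[0,1]$,*

$$
\nabla V_1^\top f^\lambda_{\rm ref}\le-\beta|z|^2\qquad\text{if }\lambda=1\text{ or }z\notin\mathcal C, \tag{6}
$$

$$
\nabla V_2^\top\big(f^\lambda_{\rm ref}-\kappa\sigma(\nabla V_1^\top B_0)B_0\big)\le-\beta|z|^2\qquad\text{for all }z. \tag{7}
$$

In the proof of the claim, implied constants are independent of $\sigma,\alpha,\lambda$, and $\sigma$ is chosen last. Along $f^\lambda_{\rm ref}+uB_0$,

$$
\begin{aligned}
\dot{\hat y}&=\mathrm i\hat y+\alpha y-4\sigma\zeta_k+u/(1+\mathrm i),\\
\tfrac d{dt}(\zeta_j-y)&=(-1+\mathrm i)(\zeta_j-y)+\lambda(\zeta_{j-1}-y)-(1-\lambda)y-\operatorname{Im}\eta+O(\sigma)|z|,\\
\tfrac d{dt}(h-y)&=(-1+\mathrm i)(h-y)-\operatorname{Im}\eta+O(\sigma)|z|.
\end{aligned}
$$

*Proof of (6).* Let $u=0$. Then

$$
\dot E=S_\lambda E+(1-\lambda)O(|\hat y|)+O(\sigma)|z|,
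$$

where $S_\lambda$ is block triangular with bounded entries and diagonal blocks $-1$ or $-1+\mathrm i$. Rapidly decreasing weights give a weighted sum $Q_1(E)$ of the squared moduli of the components whose derivative along $S_\lambda E$ is at most $-\|E\|^2$ for all $\lambda$. The form $Q_2=|h-y|^2+|\eta|^2$ satisfies $\dot Q_2\le-Q_2+O(\sigma)|h-y||z|$. Set

$$
V_1=|\hat y|^2+Q_1+M_1Q_2 .
$$

Young's inequality and $|\hat y|^2\le3(|h|^2+Q_2)$ give, for every $\lambda$,

$$
\dot V_1\le-\tfrac12|z|^2+C_1(|h|^2+Q_2)-M_1Q_2+O(\sigma)|z|^2,
$$

where $C_1\ge1$ is independent of $M_1$. Choose $M_1=17C_1$ and $R_0^2=4C_1$. Outside $\mathcal C$, either $|h|^2\le16Q_2$ or $C_1|h|^2\le|z|^2/4$. In both cases, $\dot V_1\le-|z|^2/8$ for small $\sigma$.

For $\lambda=1$, we use that $y$ and $\zeta_k$ both equal $\hat y+O(\|E\|)$. This gives

$$
\dot V_1\le-6\sigma|\hat y|^2-\|E\|^2-M_1|h-y|^2+O(\sigma)\big(\|E\|+|h-y|\big)|z|,
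$$

which is negative definite for small $\sigma$.

*Proof of (7).* Let $\kappa=2k+24$ and $u=-\kappa\sigma\nabla V_1^\top B_0$. Since $Q_1$ is diagonal,

$$
\frac{u}{1+\mathrm i}=-\frac{\kappa\sigma}2\big(\hat y-\mathrm i\,\overline{\hat y}\big)+O(\sigma)|\eta|.
$$

Consequently,

$$
\begin{aligned}
\tfrac d{dt}|\hat y|^2&\le\sigma\big((2-\kappa)|\hat y|^2+\kappa\operatorname{Im}(\hat y^2)+8|\hat y||\zeta_k|+C_2|\hat y||\eta|\big),\\
\tfrac d{dt}\operatorname{Re}(\hat y^2)&=-2\operatorname{Im}(\hat y^2)+O(\sigma)|z|^2 .
\end{aligned}
$$

Define

$$
V_2=|\hat y|^2+\frac{\kappa\sigma}2\operatorname{Re}(\hat y^2)+\sigma\Big(\sum_{j=1}^k(k+2-j)|\zeta_j|^2+|h|^2+\|\xi^\circ\|^2+M_2|\eta|^2\Big).
$$

We have $\frac d{dt}|\zeta_j|^2\le|\zeta_{j-1}|^2-|\zeta_j|^2$ and $\frac d{dt}|h|^2\le|y|^2-|h|^2$. With $|y|^2\le2|\hat y|^2+|\eta|^2$ and $8|\hat y||\zeta_k|\le16|\hat y|^2+|\zeta_k|^2$, we obtain

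$$
\frac{\dot V_2}\sigma\le-|\hat y|^2-\sum_j|\zeta_j|^2-|h|^2-\|\xi^\circ\|^2-\big(2M_2-k-2-C_2^2/4\big)|\eta|^2+O(\sigma)|z|^2 .
$$

Choosing $M_2$ large and then $\sigma$ small proves the claim.

### Step 2: Averaging reproduces the reference system

Fix $a\in\mathcal H$ and $|\alpha|\le\sigma$. The flow $\varphi_s$ of $g$ leaves $y$ and $h$ unchanged and acts by

$$
\xi_j\mapsto\exp(sG_j)\xi_j,\qquad 1+\eta\mapsto\exp(\mathrm is)(1+\eta).
$$

Define the affine vector fields $f_s(z)=\exp(-s\tilde B)A\varphi_s(z)$. For $s\in2\pi\mathbb Z$, the field $f_s$ is linear. It arises from the drift of (5) by replacing $e(0)$ with $e(-s)$ and $c_a^\top$ with $c_a^\top\exp(sG_k)$.

Take points as in Lemma 3(2), and define $\varepsilon>0$ by

$$
\varepsilon^kF_a(s_0,\dots,s_k)=-4\sigma .
$$

By that lemma, $\varepsilon$ can be made arbitrarily small, and we assume $(k+1)\varepsilon\le1$. Put

$$
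\pi_0=1-k\varepsilon\lambda,\qquad\pi_1=\dots=\pi_k=\varepsilon\lambda,\qquad f^\lambda=\sum_{l=0}^k\pi_lf_{s_l}.
$$

The vectors $e(-s_0),\dots,e(-s_k)$ are independent because $e$ contains $1,s,\dots,s^k$. Extend them to a basis of $\mathbb R^q$ indexed by $[0:q-1]$, and set $\pi_l=0$ for $l>k$. In the associated tensor bases, the coordinates $\xi_\omega$ are indexed by words $\omega$ of length at most $k$, with the empty word corresponding to $y$. Along $f^\lambda$,

$$
\dot\xi_{\omega l}=(-1+\mathrm i)\xi_{\omega l}+\pi_l\xi_\omega .
$$

If $\omega$ has length $k$ and all its letters are at most $k$, the coefficient of $\xi_\omega$ in $\dot y$ is

$$
\sum_{l=0}^k\pi_lF_a(s_l,s_{\omega_1},\dots,s_{\omega_k}).
$$

By Lemma 3(2), this vanishes unless $\omega=(1,\dots,k)$.

We now rescale the coordinates of the nonempty words, using a small $\delta>0$.

- For the words $(1,\dots,j)$, set $\zeta_j=\varepsilon^{-j}\xi_{(1,\dots,j)}$. These coordinates obey the reference equations and contribute $-4\sigma(1-k\varepsilon\lambda)\zeta_k$ to $\dot y$.
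- For any other word with all letters at most $k$, use $\delta^{|\omega|}\xi_\omega$. Such a coordinate does not enter $\dot y$, and its incoming coupling is $O(\delta)$.
- For a word containing a letter greater than $k$, use $\delta^{|\omega|-k-1}\xi_\omega$. Such a coordinate is driven, if at all, by one of the same type. That coupling and its coefficient in $\dot y$ are both $O(\delta)$.

Collect the last two types in $\xi^\circ$. Choosing first $\varepsilon$ and then $\delta$ small makes $f^\lambda$ arbitrarily close to $f^\lambda_{\rm ref}$ in operator norm, uniformly in $\lambda$. We fix them so that (6) and (7) hold for $f^\lambda$ with $\beta/2$ in place of $\beta$.

This change of coordinates leaves $y,h,\eta,B_0$, and $B_w$ unchanged. From now on, $|z|$ is the norm of Step 1 in the new coordinates, and $\|z\|$ is the original norm.

### Step 3: A Lyapunov function for the averaged system

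Define the damping feedback

$$
v=-\kappa\sigma\,L_gV_1/\langle z\rangle^2 .
$$

Adding $vg$ to $f^\lambda$ can only decrease the derivative of $V_1$. Near the origin, $vg=-\kappa\sigma(\nabla V_1^\top B_0)B_0+O(|z|^2)$. Hence there is $r_2>0$ such that, for all $\lambda$,

$$
\nabla V_2^\top(f^\lambda+vg)\le-\tfrac\beta4|z|^2\qquad\text{on }\{V_2\le2r_2\}.
$$

Choose $r_1>0$ with $\{V_1\le2r_1\}\subset\{V_2<r_2\}$. Take smooth functions $\psi_1,\psi_2$ that vanish at zero and have derivatives in $[0,1]$, such that

- $\psi_1'=0$ on $[0,r_1]$ and $\psi_1'=1$ on $[2r_1,\infty)$;
- $\psi_2'=1$ on $[0,r_2]$ and $\psi_2'=0$ on $[2r_2,\infty)$.

Set $\bar V=\psi_1(V_1)+\psi_2(V_2)$. This function is positive away from zero. It equals $V_2$ near zero and $V_1$ plus a constant outside a compact set. Moreover,

$$
\|B_w^\top\nabla\bar V\|\le b_0|z|
$$

with a universal constant $b_0>0$.

Choose $r_0>0$ such that $|h|\ge2r_0$ on $\mathcal C\cap\{V_1\ge r_1\}$, and let $\mathcal C_0=\mathcal C\cap\{|h|\ge2r_0\}$. At every point, at least one of $\psi_1'(V_1)$ and $\psi_2'(V_2)$ equals one. On $\mathcal C\setminus\mathcal C_0$, we have $\psi_1'(V_1)=0$. Therefore,

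$$
\nabla\bar V^\top(f^\lambda+vg)\le-\tfrac\beta4|z|^2\qquad\text{if }\lambda=1\text{ or }z\notin\mathcal C_0 . \tag{8}
$$

### Step 4: A state-dependent oscillation

Call a function on $\mathbb R^N$ *regular* if it extends smoothly to real projective space under $z\mapsto[1:z]$. Regular functions are bounded and have gradients of order $1/\langle z\rangle$. Affine vector fields and their flows extend smoothly to projective space, so differentiation along an affine field preserves regularity. Both $v$ and $\bar V/\langle z\rangle^2$ are regular.

Let $m$ be a smooth probability density on $\mathbb R/2\pi\mathbb Z$ supported near zero. Define

$$
\Psi(\theta,\lambda)=\sum_{j=1}^ks_j\int_{2\pi\varepsilon j}^{2\pi\varepsilon(j+\lambda)}m(\theta-t)\,dt,\qquad
\bar f^\lambda=\frac1{2\pi}\int_0^{2\pi}f_{\Psi(\theta,\lambda)}\,d\theta .
$$

The function $\Psi$ is smooth, is bounded by $\max_j|s_j|$, and vanishes for $\lambda=0$. Except near the $2k$ endpoints, it equals $s_j$ on the $j$th integration interval and zero elsewhere. As the support of $m$ shrinks, $\|\bar f^\lambda-f^\lambda\|/\langle z\rangle$ therefore tends to zero uniformly in $z$ and $\lambda$. Fix $m$ such that

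$$
\big|\nabla\bar V^\top(\bar f^\lambda-f^\lambda)\big|\le\tfrac\beta{16}|z|^2\qquad\text{for }|h|\ge r_0 . \tag{9}
$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,1]$, and zero on $[2,\infty)$. For $\vartheta>0$, set

$$
\lambda(z)=\chi\Big(\frac{16|y-h|^2}{|h|^2}\Big)\,\chi\Big(\frac{4r_0^2}{|h|^2}\Big)\,\chi\Big(\vartheta\log\frac{\langle z\rangle^2}{|h|^2}\Big),
$$

with $\lambda=0$ where $h=0$. The last factor confines the support to a compact subset of $\{h\ne0\}$ in projective space, so $\lambda$ is regular.

The first two factors are constant along $g$, and $L_g\log\langle z\rangle^2$ is bounded. Thus $L_g\lambda=O(\vartheta)$. Since $\langle z\rangle/|h|$ is bounded on $\mathcal C_0$, we can fix $\vartheta$ such that

$$
\lambda=1\text{ on }\mathcal C_0,\qquad\sup|\partial_\lambda\Psi|\cdot\sup|L_g\lambda|\le\tfrac12 .
$$

The clock is $\phi=\arg h$. For every $s$,

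$$
L_g\phi=0,\qquad L_{f_s}\phi=\Omega:=1+\operatorname{Im}(y/h),
$$

and $\Omega\ge1/2$ on the support of $\lambda$. For an even integer $\ell>0$, define

$$
U(z)=\Psi\big(\ell\phi(z),\lambda(z)\big),\qquad f_{\rm cl}(z)=f_{U(z)}(z)+v(z)g(z),
$$

where $U=0$ if $\lambda=0$. Since $\ell$ is even, $U$ is regular. Also, $|L_gU|\le1/2$, and $\|f_{\rm cl}\|=O(\langle z\rangle)$ uniformly in $\ell$.

We remove the oscillating part of the derivative of $\bar V$ by setting

$$
J(\theta,z)=\frac1{\Omega(z)}\int_0^\theta\nabla\bar V(z)^\top\big(f_{\Psi(t,\lambda(z))}(z)-\bar f^{\lambda(z)}(z)\big)\,dt,\qquad
W(z)=\bar V(z)-\frac1\ell J(\ell\phi(z),z),
$$

with $J=0$ where $\lambda=0$. The function $J/\langle z\rangle^2$ is $2\pi$-periodic in $\theta$, jointly smooth in $\theta$ and the projective variable, and independent of $\ell$. Since $L_{f_{\rm cl}}\phi=\Omega$, differentiation gives

$$
L_{f_{\rm cl}}W=\nabla\bar V^\top\big(\bar f^{\lambda(z)}+vg\big)-\frac1\ell(\nabla_zJ)(\ell\phi,z)^\top f_{\rm cl}.
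$$

On the support of $\lambda$, we have $|h|\ge r_0$ and hence $\langle z\rangle=O(|z|)$. Elsewhere, $J=0$ and $\bar f^0=f^0$. By (8) and (9), a sufficiently large $\ell$ yields

$$
L_{f_{\rm cl}}W\le-\tfrac\beta8|z|^2,\qquad\|B_w^\top\nabla W\|\le2b_0|z| . \tag{10}
$$

The second estimate uses that $\phi$ does not depend on $y$. For large $\ell$, the function $W$ is also bounded above and below by positive multiples of $|z|^2$, and $W/\langle z\rangle^2$ is regular.

### Step 5: Feedback for the original system

The function $s\mapsto s-U(\varphi_{-s}(z))$ has derivative in $[1/2,3/2]$, also at projective points $z$. It therefore has a unique zero $S(z)$, and $S$ is regular by the implicit function theorem. Put

$$
T(z)=\varphi_{-S(z)}(z),\qquad\text{so that }S=U\circ T .
$$

The map $T$ extends smoothly to projective space and preserves $y$. It is the identity near zero and vanishes only at zero. The function $\langle T(z)\rangle^2/\langle z\rangle^2$ has a smooth positive extension. Hence $|T(z)|$ is comparable to $\|z\|$.

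Along (5), the transformed state $\tilde z=T(z)$ satisfies

$$
\dot{\tilde z}=f_{U(\tilde z)}(\tilde z)+(u-\dot S)\,g(\tilde z)+B_ww, \tag{11}
$$

because $\varphi_s$ preserves $g$ and $\tilde BB_w=0$. Differentiating $S=U\circ T$ along $g$ gives

$$
1-L_gS=\big(1+(L_gU)\circ T\big)^{-1}\in[2/3,2].
$$

The feedback

$$
\mu_0=\frac{v\circ T+\nabla S^\top Az}{1-L_gS}
$$

is thus regular and vanishes at zero. For $w=0$, it turns (11) into $\dot{\tilde z}=f_{\rm cl}(\tilde z)$.

Let $V^*=W\circ T$, so that $V^*/\langle z\rangle^2$ is regular. From (11),

$$
L_gV^*=(1-L_gS)\,(L_gW)(\tilde z),\qquad B_w^\top\nabla V^*=B_w^\top\nabla W(\tilde z)-(L_gW)(\tilde z)\,B_w^\top\nabla S .
$$

Together with (10), this gives

$$
\|B_w^\top\nabla V^*\|\le2b_0|\tilde z|+C_3|L_gV^*|/\langle z\rangle
$$

for a constant $C_3$, which may depend on $a$. We absorb the last term with the regular feedback

$$
\mu^*=\mu_0-\tfrac14C_3^2\,L_gV^*/\langle z\rangle^2 .
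$$

Under $u=\mu^*$, (10) and Young's inequality yield

$$
\dot V^*\le-\tfrac\beta{16}|\tilde z|^2+\big(16b_0^2/\beta+1\big)\|w\|^2 .
$$

Multiply $V^*$ by $128/\beta$ and use $|y|\le2|\tilde z|$. We obtain

$$
\dot V^*\le-4|\tilde z|^2-|y|^2+(\gamma_0^2-1)\|w\|^2 \tag{12}
$$

for any rational $\gamma_0>0$ with $\gamma_0^2\ge1+(128/\beta)(16b_0^2/\beta+1)$. This choice of $\gamma_0$ is universal.

### Step 6: Rational approximation

Regular functions correspond to smooth even functions on the unit sphere in $\mathbb R^{N+1}$. By the Weierstrass theorem, they can be approximated in $C^2$ by even polynomials. In the variable $z$, such a polynomial has the form $Q(z)/\langle z\rangle^{2j}$ with $\deg Q\le2j$.

We apply this to $V^*/\langle z\rangle^2$ and to $\mu^*$. Subtracting small affine functions divided by $\langle z\rangle^2$, we preserve their values and first derivatives at the origin. For every $\epsilon>0$, this gives $V$ and $\mu$ of the form in Definition 1 with

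$$
|V-V^*|\le\epsilon\|z\|^2,\qquad\|\nabla V-\nabla V^*\|\le\epsilon\|z\|,\qquad|\mu-\mu^*|\le\epsilon\|z\|/\langle z\rangle .
$$

We also have $\|\nabla V^*\|=O(\|z\|)$, $|\mu^*|=O(\|z\|/\langle z\rangle)$, and $\|g\|=O(\langle z\rangle)$. The left side of (12) therefore changes by at most $O(\epsilon)\|z\|(\|z\|+\|w\|)$. Since $V^*$ and $|\tilde z|^2$ are comparable to $\|z\|^2$, all inequalities in (3) hold with $\gamma=\gamma_0$ once $\epsilon$ is small. ∎
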